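\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}

\def\mcx{\mathcal{X}}
\def\mcy{\mathcal{Y}}
\def\mcc{\mathcal{C}}
\def\mct{\mathcal{T}}
\def\bs{\boldsymbol}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\F{\mathbb{F}}
\def\Rp{\mathbb{R}_{\geq 0}}
\def\ML{\mathrm{ML}}
\def\WL{\mathrm{WL}}

\begin{document}

\title{A Short Proof of the Weakest-Link Equilibrium in Multi-Resource General Lotto Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A defender holding several kinds of resources may have to match an attacker in every one of them. Paarporn, Aghajan, and Marden modeled this situation as a multi-resource General Lotto game with a weakest-link winning rule, and found its equilibrium payoffs and a pair of equilibrium strategies. Their proof treats the two players separately, using inclusion--exclusion, an identity proved by induction, and two optimization problems. This paper proves the same theorem, strategies included, from a single union bound that applies to both players. The proof is self-contained and does not assume the solution of the single-resource game. The same bound also solves a variant in which the resource types are the edges of a connected graph, all budgets are positive, and the defender must hold a path between two terminals.
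\end{abstract}

\section{Introduction}

Protecting a system often takes several resources that cannot replace one another. Software does not stop a physical intrusion, and guards do not stop malware. The defender must then be adequate in every respect, while the attacker needs only one advantage.

Paarporn, Aghajan, and Marden \cite{PAM} study this asymmetry in a General Lotto game where each resource type $t$ has its own budgets, $X_t$ for the defender and $Y_t$ for the attacker. Their main theorem says that, for positive defender budgets, the equilibrium payoffs are those of the single-resource game with budget ratio $\sum_t Y_t/X_t$. It also gives explicit equilibrium strategies.

In this paper, we derive that theorem from one observation. When either player uses its equilibrium strategy and takes part in a contest, the opponent can win only by matching at least one of the resource types that were deployed. A union bound over those types then limits the opponent's payoff, and the two limits add up to one.

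\subsection{Contributions}

\begin{itemize}
\item The main contribution is a short proof of \cite[Theorem 3.1]{PAM}, restated here as Theorem~\ref{thm:WL}, for any number of contests and resource types. Its only lemma has a three-sentence proof and serves both players. Zero defender budgets and zero contest values, for which the formulas are undefined, are covered in Appendix~\ref{app:zero}.
\item As a by-product, the same lemma solves the game under a two-terminal connectivity rule on a connected graph, for positive budgets and contest values (Proposition~\ref{prop:net}). The proof of the main theorem does not use this result.
\end{itemize}

\subsection{Related works}

The theorem and its strategies are due to \cite{PAM}, which builds on a conference version \cite{APMconf}. The proof in \cite[Section VI]{PAM} sets up a parametric family of strategies for each player. For the attacker's family it obtains a payoff bound and minimizes it over an interval and a simplex. For the defender's family it expands the winning probability by inclusion--exclusion, collapses the expansion with a maximum--minimums identity proved by induction, and optimizes again. Shojaeighadikolaei and Paarporn \cite{SP} recently derived such bounds for a more general model of defense, by the same route and with the same identity.

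Our lemma shares its final estimates with these works. For the attacker's strategy it amounts to \cite[Lemma 6.2]{PAM}, and the proof of \cite[Lemma 6.4]{PAM} ends by bounding a maximum by a sum. The simplification comes from taking a union bound at the start, on an event that has the same form for both players. This removes inclusion--exclusion and the identity. Giving both players a common scale then removes the optimizations.

The other ingredients also have precedents. Bounding the chance of beating a uniform random variable by a linear function is the classical tool for single-resource games \cite{BC,Myerson,Hart}. Equilibria in which a weakest-link defender covers all targets, while the attacker strikes at most one, appear in the work of Kovenock and Roberson \cite{KR}; see \cite{PM} for a survey. Definition~\ref{def:S} adapts the correlated allocation strategies of \cite[Definition 5.1]{APMnet}.

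\smallskip\noindent\textbf{Notation:} Vectors are bold, $\mathbf{1}\{\cdot\}$ is an indicator, and $\mathrm{Unif}[0,1]$ is the uniform distribution. Sums over $c$ run over all contests, and sums over $t$ over all resource types.

\section{Problem formulation}

We recall the model of \cite{PAM}, starting from its single-resource special case.

\subsection{Single-resource General Lotto game}

Players $\mcx$ and $\mcy$ face contests $\mcc=\{1,\dots,C\}$ whose values $v_c\geq0$ sum to one. Each spreads a random amount of one resource over the contests, with expected total at most $X$ for $\mcx$ and at most $Y$ for $\mcy$. A contest goes to the larger allocation, and ties go to $\mcx$. For $X>0$, the equilibrium payoff of $\mcx$ is $L(Y/X)$ \cite{Hart}, where
\begin{equation}\label{eq:L}
L(\alpha)\triangleq
\begin{cases}
1-\alpha/2, & 0\leq\alpha\leq1,\\
1/(2\alpha), & \alpha>1.
\end{cases}
\end{equation}
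We use only the definition of $L$.

\subsection{Multi-resource General Lotto game}

Now let there be resource types $\mct=\{1,\dots,T\}$, with budget vectors $\bs X,\bs Y\in\Rp^T$. A player with budgets $\bs Z$ may use any distribution of allocations $(z_{c,t})\in\Rp^{CT}$ such that
\begin{equation}\label{eq:budget}
\E\Big[\sum_c z_{c,t}\Big]\leq Z_t\qquad\text{for all }t\in\mct.
\end{equation}
The set of these strategies is $\F(\bs Z)$. The \emph{$c$-marginal} of a strategy is the distribution function of $\bs z_c=(z_{c,t})_{t\in\mct}$.

The players draw their allocations independently. Given a winning rule $W$ with values in $\{0,1\}$, their payoffs are
\begin{equation}\label{eq:payoff}
\pi_\mcx(F_\mcx,F_\mcy)\triangleq\sum_c v_c\,\E\,W(\bs x_c,\bs y_c),
\qquad \pi_\mcy\triangleq1-\pi_\mcx.
\end{equation}
This game is denoted $\ML(\bs X,\bs Y;W,\bs v)$. The \emph{weakest-link} rule is
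\begin{equation}
W_\WL(\bs x,\bs y)\triangleq\mathbf{1}\{x_t\geq y_t\text{ for all }t\in\mct\}.
\end{equation}
Under it, $\mcy$ has a \emph{best-shot} objective: it wins when $y_t>x_t$ for some $t$.

\begin{definition}\label{def:eq}
A pair $(F_\mcx^*,F_\mcy^*)\in\F(\bs X)\times\F(\bs Y)$ is an \emph{equilibrium} if, for all $F_\mcx\in\F(\bs X)$ and $F_\mcy\in\F(\bs Y)$,
\[
\pi_\mcx(F_\mcx,F_\mcy^*)\leq\pi_\mcx(F_\mcx^*,F_\mcy^*)\leq\pi_\mcx(F_\mcx^*,F_\mcy).
\]
\end{definition}

\section{Results: Equilibrium of the weakest-link game}

The main theorem is stated below, with its two regimes written as one.

\begin{theorem}[{\cite[Theorem 3.1]{PAM}}]\label{thm:WL}
Let $X_t>0$ and $Y_t\geq0$ for all $t$, let $v_c>0$ for all $c$, and put $\alpha\triangleq\sum_tY_t/X_t$. The game $\ML(\bs X,\bs Y;W_\WL,\bs v)$ has an equilibrium, and every equilibrium pays $L(\alpha)$ to $\mcx$ and $1-L(\alpha)$ to $\mcy$. Moreover, set
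\begin{equation}\label{eq:pq}
(p,q)\triangleq
\begin{cases}
(1,\alpha), & \alpha\leq1,\\
(1/\alpha,1), & \alpha>1,
\end{cases}
\end{equation}
and let $q_t\triangleq pY_t/X_t$ and $h_t\triangleq2X_t/p$. Then any pair of distributions with $c$-marginals
\begin{equation}\label{eq:F}
\begin{aligned}
F_{\mcx,c}^*(\bs u)&=1-p+p\,\min_{t}\,\min\Big\{\frac{u_t}{v_ch_t},1\Big\},\\
F_{\mcy,c}^*(\bs u)&=1-q+\sum_t q_t\min\Big\{\frac{u_t}{v_ch_t},1\Big\},
\end{aligned}
\end{equation}
for $c\in\mcc$ and $\bs u\in\Rp^T$, is an equilibrium.
\end{theorem}

The proof is in Section~\ref{sec:proof}. For $\alpha\leq1$ we have $h_t=2X_t$ and $q_t=Y_t/X_t$, so \eqref{eq:F} is equation (16) of \cite{PAM}. For $\alpha>1$ we have $h_t=2\alpha X_t$ and $q_t=Y_t/(\alpha X_t)$, so it is their equation (17).

The numbers $p$ and $q$ are the probabilities with which $\mcx$ and $\mcy$ take part in a contest. The number $h_t$ is a scale for type $t$ that both players share.

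\section{The Connectivity Winning Rule}

The sum defining $\alpha$ can be read as the law for resistors in series. Let $\mct$ be the edge set of a finite connected undirected graph $G$, with parallel edges allowed, and fix two distinct vertices $a,b$. Define
\[
W_G(\bs x,\bs y)\triangleq\mathbf{1}\big\{\{t:x_t\geq y_t\}\text{ contains an $a$--$b$ path}\big\}.
\]

\begin{proposition}\label{prop:net}
Let all $X_t$, $Y_t$, and $v_c$ be positive. Let $R$ be the effective resistance between $a$ and $b$ when edge $t$ has resistance $Y_t/X_t$. Then $\ML(\bs X,\bs Y;W_G,\bs v)$ has an equilibrium, and every equilibrium pays $L(R)$ to $\mcx$.
\end{proposition}

When $G$ is a path from $a$ to $b$, we recover $W_G=W_\WL$ and $R=\alpha$. The proof, in Appendix~\ref{app:net}, reuses the argument of the next section. A connectivity objective with a single kind of resource is studied in \cite{KRconn}.

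\section{Equilibrium Analysis}\label{sec:proof}

This section contains the entire proof of Theorem~\ref{thm:WL}. We first write both strategies in a common form, and then bound what an opponent can earn against that form.

\subsection{Strategies for the weakest-link formulation}

\begin{definition}\label{def:S}
Given scales $h_t>0$ and a random subset $S\subseteq\mct$, the strategy $F_S$ acts as follows in each contest $c$. It draws $S$ and, independently, $U\sim\mathrm{Unif}[0,1]$. It allocates $v_ch_tU$ of each type $t\in S$, and nothing of the other types. The opponent \emph{matches} type $t$ if it allocates at least $v_ch_tU$ of that type to $c$.
\end{definition}

In expectation, $F_S$ spends $\P[t\in S]\,h_t/2$ of type $t$. The parameters of Theorem~\ref{thm:WL} satisfy $p,q\in[0,1]$ and
\begin{equation}\label{eq:spend}
X_t=\frac{p\,h_t}{2},\qquad Y_t=\frac{q_th_t}{2},\qquad \sum_tq_t=q.
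\end{equation}
Hence the following two strategies are admissible.
\begin{itemize}
\item $F_\mcx^*$ takes $S=\mct$ with probability $p$, and $S=\emptyset$ otherwise.
\item $F_\mcy^*$ takes $S=\{t\}$ with probability $q_t$ for each $t$, and $S=\emptyset$ otherwise.
\end{itemize}
Conditioning on $S$ shows that their $c$-marginals are \eqref{eq:F}. Since \eqref{eq:budget} and \eqref{eq:payoff} depend only on the $c$-marginals, it suffices to treat this pair.

\subsection{Proof of Theorem \ref{thm:WL}}

\begin{lemma}\label{lem:union}
Suppose one player uses $F_S$, and its opponent can win a contest only if $S=\emptyset$ or it matches some type in $S$. If the opponent has budgets $\bs Z$, its payoff is at most
\[
\P[S=\emptyset]+\sum_t\P[t\in S]\,\frac{Z_t}{h_t}.
\]
\end{lemma}

\begin{proof}
A fixed allocation $\bs z_c$ matches type $t$ with probability at most $z_{c,t}/(v_ch_t)$, independently of $S$. By the union bound, it wins contest $c$ with probability at most
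\[
\P[S=\emptyset]+\sum_t\P[t\in S]\,\frac{z_{c,t}}{v_ch_t}.
\]
Multiply by $v_c$, sum over $c$, and average over the opponent's allocation using \eqref{eq:budget}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:WL}]
The lemma applies to $F_\mcy^*$, because $\mcx$ must match every type in $S$ to win. It applies to $F_\mcx^*$, because a nonempty $S$ contains all types and $\mcy$ must exceed $\mcx$ in one of them. By \eqref{eq:spend}, all admissible $F_\mcx$ and $F_\mcy$ therefore satisfy
\begin{equation}\label{eq:two}
\begin{aligned}
\pi_\mcx(F_\mcx,F_\mcy^*)&\leq1-q+\sum_tq_t\frac{p}{2}=1-q+\frac{pq}{2},\\
\pi_\mcy(F_\mcx^*,F_\mcy)&\leq1-p+\sum_tp\,\frac{q_t}{2}=1-p+\frac{pq}{2}.
\end{aligned}
\end{equation}
By \eqref{eq:pq}, the first bound equals $L(\alpha)$, and the two bounds sum to $1+(1-p)(1-q)=1$. Thus
\[
\pi_\mcx(F_\mcx,F_\mcy^*)\leq L(\alpha)\leq\pi_\mcx(F_\mcx^*,F_\mcy),
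\]
so $(F_\mcx^*,F_\mcy^*)$ is an equilibrium with payoff $L(\alpha)$. Since $\mcx$ can guarantee $L(\alpha)$ and $\mcy$ can guarantee $1-L(\alpha)$, every equilibrium has these payoffs.
\end{proof}

\section{Conclusion}

The weakest-link and best-shot objectives look very different, but against the equilibrium strategies they impose the same necessary condition: to beat a player who takes part in a contest, one must match a type that it deployed. One union bound on this event proves the equilibrium theorem of \cite{PAM}. The bound involves only the probability of deploying each type and the probability of deploying none, which is why it also handles paths and cuts in a network.

\appendices

\section{Zero budgets and zero values}\label{app:zero}

The formulas of Theorem~\ref{thm:WL}, like those of \cite{PAM}, divide by $X_t$ and $v_c$. When these may vanish, an equilibrium still exists and its payoff is still $L(\alpha)$, with the conventions $0/0=0$, $Y_t/0=\infty$ for $Y_t>0$, and $L(\infty)=0$.
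\begin{itemize}
\item A contest with $v_c=0$ affects no payoff. Both players allocate nothing to it, and it is left out of the sum in the proof of Lemma~\ref{lem:union}.
\item A type with $X_t=Y_t=0$ is almost surely tied, and ties go to $\mcx$, so the type can be deleted. If no type remains, $\mcx$ receives $1=L(0)$.
\item If $X_t=0<Y_t$ for some $t$, then $\mcy$ almost surely wins every contest by placing $Y_t/C$ of type $t$ on each. This forms an equilibrium with any strategy of $\mcx$, and every equilibrium pays $\mcx$ the amount $0=L(\infty)$.
\end{itemize}

\section{Proof of Proposition \ref{prop:net}}\label{app:net}

We let $\mcx$ deploy along a random path and $\mcy$ along a random cut, following the classical duality between paths and cuts in electrical networks \cite{Duffin}.

Put $r_t=Y_t/X_t$. We use the following standard fact, which also defines $R>0$ \cite[Section 1.3]{DS}. There is a potential $\varphi$ on the vertices, with values in $[0,R]$, $\varphi(a)=R$, and $\varphi(b)=0$, such that the currents
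\[
i_t=|\varphi(u)-\varphi(w)|/r_t\qquad(t\text{ an edge joining }u\text{ and }w),
\]
directed from higher to lower potential, form a unit flow from $a$ to $b$.

This flow has no directed cycle. Repeatedly subtracting flow along a directed $a$--$b$ path therefore writes it as a convex combination of such paths. This gives a random path $P$ with $\P[t\in P]=i_t$. The potential drops $r_ti_t$ along $P$ sum to $R$, and taking expectations gives
\begin{equation}\label{eq:energy}
\sum_tr_ti_t^2=R.
\end{equation}
Next, draw $\theta$ uniformly from $[0,R)$, and let $K$ be the set of edges joining $\{\varphi>\theta\}$ to $\{\varphi\leq\theta\}$. Every $a$--$b$ path meets $K$, and $\P[t\in K]=r_ti_t/R$.

Define $(p,q)$ by \eqref{eq:pq} with $R$ in place of $\alpha$, so that $q=pR$. In Definition~\ref{def:S}, let $\mcx$ take $S=P$ with probability $p$, and let $\mcy$ take $S=K$ with probability $q$. Otherwise each takes $S=\emptyset$. They deploy type $t$ with probabilities $p_t=p\,i_t$ and $q_t=p\,r_ti_t$, respectively.

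If $i_t>0$, set $h_t=2X_t/p_t$, so that $X_t=p_th_t/2$ and $Y_t=q_th_t/2$. If $i_t=0$, neither player deploys $t$, and we set $h_t=1$. Both strategies are then admissible.

To win against $K$, player $\mcx$ must hold a path, and so must match an edge of $K$. To win against $P$, player $\mcy$ must exceed $\mcx$ on an edge of $P$. Lemma~\ref{lem:union} thus applies to both strategies. In both cases, by \eqref{eq:energy}, the sum in the lemma equals
\[
\frac12\sum_tp_tq_t=\frac{p^2R}{2}=\frac{pq}{2}.
\]
The payoff bounds are again $1-q+pq/2$ and $1-p+pq/2$, as in \eqref{eq:two}. They sum to one and the first equals $L(R)$, so the conclusion follows as in the proof of Theorem~\ref{thm:WL}. \hfill$\square$

\end{document}
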